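# A Short Analysis of Forward-Backward Splitting Using Half Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main convergence theorem of Duchi and Singer (2009) for FOBOS, the forward-backward subgradient method. The usual analyses follow the distance to the optimum from one iterate to the next, and must reconcile two subgradients taken at different points. We follow it from one half step to the next. Both subgradients are then taken at the same point, and the proof consists of expanding two squares, applying the definition of a subgradient, and summing. We obtain the full theorem, with smaller constants and without its conditions on the step sizes and on the subgradients of the regularizer. The same two squares give both of Duchi and Singer's regret bounds.

**Keywords:** subgradient methods, proximal methods, online learning, convex optimization

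## 1. Introduction

We fix notation first. Vectors lie in $\mathbb{R}^n$, with inner product $\langle\cdot,\cdot\rangle$ and Euclidean norm $\|\cdot\|$. For a convex function $h$, we write $g\in\partial h(w)$ if $h(w)-h(u)\le\langle g,w-u\rangle$ for all $u$, and $\|\partial h(w)\|$ for the largest norm of such a subgradient.

Our subject is the minimization of

$$\phi(w)=f(w)+r(w),$$

where the loss $f$ and the regularizer $r$ are convex functions from $\mathbb{R}^n$ to $\mathbb{R}_+$, neither assumed differentiable. Duchi and Singer (2009) analyzed a subgradient version of forward-backward splitting (Lions and Mercier, 1979) for this problem and named it FOBOS. Their main result, Theorem 2 of that paper, assumes that for constants $A,G\ge0$ and all $w$,

$$\|\partial f(w)\|^2\le Af(w)+G^2, \tag{1}$$

and that $r$ satisfies the same condition. It also assumes that $r(0)=0$, that a minimizer $w^\star$ has norm at most $D$, and that the step sizes obey $\eta_t/2\le\eta_{t+1}\le\eta_t$. The conclusion is that, for a constant $c\le4$, the batch iterates started at $w_1=0$ satisfy

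$$\sum_{t=1}^T\eta_t\big[(1-cA\eta_t)\,\phi(w_t)-\phi(w^\star)\big]\le D^2+7G^2\sum_{t=1}^T\eta_t^2. \tag{2}$$

When $r=0$, the textbook proof of such a bound expands a square and sums (Nesterov, 2004, Theorem 3.2.2). The obstacle for general $r$ is that the move from $w_t$ to $w_{t+1}$ uses a subgradient of $f$ at $w_t$ and a subgradient of $r$ at $w_{t+1}$. Duchi and Singer estimate the resulting cross terms one at a time and then realign the values of $r$ with those of $f$.

Several later analyses are available. The simplest we know is that of Duchi, Shalev-Shwartz, Singer, and Tewari (2010). It improves the constants and needs no bound on $\partial r$, but it still has a cross term, absorbed by Young's inequality, and a sum to realign. McMahan (2010) reduces the method to follow-the-regularized-leader, and Saha et al. (2012) argue through stability. Bello Cruz (2014) evaluates $f$ and $r$ at the same iterate, at the price of a further subgradient inequality and a completed square. Gutman and Peña (2018) use an induction on convex conjugates, in which the difference of squared norms in our Lemma 1 also appears.

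We remove the obstacle by measuring distance just before each proximal step. This viewpoint has precedents. Attouch et al. (2018) study the iteration in backward-forward order, and the points before the proximal step form the governing sequence of three-operator splitting (Davis and Yin, 2017). The closest work is that of Yurtsever et al. (2021). With their third function set to zero, their Eq. (9) is the constant-step case of the inequality we sum. They derive it for the three-operator method, using an auxiliary sequence and the optimality conditions of two proximal steps. Thus neither our potential function nor our constants are new. Our contribution is the proof: with Duchi and Singer's step size convention, the change in this potential is given exactly by expanding two squares, for any sequence of steps, and Eq. (2) can be read off.

Sec. 2 recalls the method. Sec. 3 proves the theorem and its corollaries and compares the proof with the standard one. Sec. 4 treats online learning, with proofs in Appendix A. Our theorems and corollaries carry the same numbers as their counterparts in Duchi and Singer (2009), and none relies on a result of that paper.

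## 2. Half Steps and Forward-Backward Splitting

Given positive step sizes, FOBOS picks $g_t^f\in\partial f(w_t)$ and sets

$$w_{t+\frac12}=w_t-\eta_tg_t^f,\qquad w_{t+1}=\operatorname*{argmin}_w\Big\{\tfrac12\|w-w_{t+\frac12}\|^2+\eta_{t+\frac12}\,r(w)\Big\}.$$

Duchi and Singer take $\eta_{t+\frac12}=\eta_{t+1}$ in the batch setting and $\eta_{t+\frac12}=\eta_t$ in the online setting.

For $t\ge2$, the usual optimality condition for $w_t$ says that $g_t^r=(w_{t-\frac12}-w_t)/\eta_{t-\frac12}$ belongs to $\partial r(w_t)$. (To verify it, compare the objective at $w_t$ and at $w_t+s(u-w_t)$, use the convexity of $r$, divide by $s$, and let $s\downarrow0$.) The half steps on either side of $w_t$ are therefore

$$w_{t-\frac12}=w_t+\eta_{t-\frac12}\,g_t^r,\qquad w_{t+\frac12}=w_t-\eta_t\,g_t^f. \tag{3}$$

Both subgradients in Eq. (3) are taken at $w_t$, so $g_t^f+g_t^r\in\partial\phi(w_t)$.

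## 3. Convergence Analysis via Half Steps

In this section we work in the batch setting, so $\eta_{t-\frac12}=\eta_t$, and we assume $w_1=0$ and $r(0)=0$. Since $r\ge0$, we have $0\in\partial r(w_1)$. Hence Eq. (3) holds for $t=1$ as well, with $g_1^r=0$ and $w_{\frac12}=0$.

**Lemma 1 (Half Step Identity)** *For every $t\ge1$ and every vector $w^\star$,*

$$\|w_{t-\frac12}-w^\star\|^2-\|w_{t+\frac12}-w^\star\|^2=2\eta_t\langle g_t^f+g_t^r,\,w_t-w^\star\rangle+\eta_t^2\|g_t^r\|^2-\eta_t^2\|g_t^f\|^2 .$$

**Proof** By Eq. (3), the left side is $\|(w_t-w^\star)+\eta_tg_t^r\|^2-\|(w_t-w^\star)-\eta_tg_t^f\|^2$. Expand both squares. ■

**Theorem 2** *Let $f$ satisfy Eq. (1) and let $\|w^\star\|\le D$. Then for any positive step sizes,*

$$\sum_{t=1}^T\eta_t\Big[\phi(w_t)-\phi(w^\star)-\frac{A\eta_t}{2}f(w_t)\Big]\le\frac{D^2}{2}+\frac{G^2}{2}\sum_{t=1}^T\eta_t^2. \tag{4}$$

*In particular, Eq. (2) holds for every $c\ge\frac12$.*

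**Proof** In Lemma 1, the inner product is at least $\phi(w_t)-\phi(w^\star)$, by the definition of a subgradient. Dropping $\eta_t^2\|g_t^r\|^2$ and using Eq. (1) gives

$$2\eta_t\big(\phi(w_t)-\phi(w^\star)\big)-\eta_t^2\big(Af(w_t)+G^2\big)\le\|w_{t-\frac12}-w^\star\|^2-\|w_{t+\frac12}-w^\star\|^2 .$$

The right sides sum to at most $\|w_{\frac12}-w^\star\|^2\le D^2$, which proves Eq. (4). Eq. (2) follows because $0\le f\le\phi$. ■

This completes the proof of the main theorem. We next record the convergence rates it implies. In the three corollaries, the conditions of Theorem 2 hold and $w^\star$ minimizes $\phi$.

**Corollary 3 (Constant steps)** *If $\eta_t=\eta$ for all $t$ and $A\eta<2$, then*

$$\min_{t\le T}\phi(w_t)\le\frac1T\sum_{t=1}^T\phi(w_t)\le\frac{1}{1-A\eta/2}\Big(\phi(w^\star)+\frac{D^2}{2\eta T}+\frac{G^2\eta}{2}\Big).$$

**Proof** Use $f\le\phi$ in Eq. (4) and rearrange. ■

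With Duchi and Singer's choice $\eta=D/(G\sqrt{7T})$, the last two terms add up to $4DG/\sqrt{7T}$, where they have $3DG/\sqrt T$. With $\eta=D/(G\sqrt T)$, the two terms add up to $DG/\sqrt T$.

**Corollary 4 (Vanishing steps)** *If $\eta_t\to0$ and $\sum_t\eta_t=\infty$, then $\liminf_t\phi(w_t)=\phi(w^\star)$.*

**Proof** Otherwise, $(1-A\eta_t/2)\phi(w_t)-\phi(w^\star)-G^2\eta_t/2$ eventually stays above a positive constant. Its sum with weights $\eta_t$ then diverges, whereas Eq. (4) bounds every partial sum by $D^2/2$. ■

Setting $A=0$ in Eq. (4) gives the Lipschitz case.

**Corollary 5** *If $\|\partial f(w)\|\le G$ for all $w$, then*

$$\min_{t\le T}\phi(w_t)-\phi(w^\star)\le\frac{D^2+G^2\sum_{t=1}^T\eta_t^2}{2\sum_{t=1}^T\eta_t}.$$

To show what the proof saves, we specialize the argument of Duchi et al. (2010) to the Euclidean norm and the batch step sizes. It has four stages.

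1. The optimality condition, the subgradient inequality for $r$ at $w_{t+1}$, and the three-point identity give
$$2\eta_t\langle g_t^f,w_{t+1}-w^\star\rangle+2\eta_{t+1}\big(r(w_{t+1})-r(w^\star)\big)\le\|w_t-w^\star\|^2-\|w_{t+1}-w^\star\|^2-\|w_{t+1}-w_t\|^2 .$$
2. The subgradient inequality for $f$ holds at $w_t$, so applying it leaves the cross term $2\eta_t\langle g_t^f,w_t-w_{t+1}\rangle$.
3. Young's inequality bounds this term by $\eta_t^2\|g_t^f\|^2+\|w_{t+1}-w_t\|^2$, and the negative square kept from the first stage cancels the second part.
4. After summation, the values of $r$ are one index ahead of those of $f$. Shifting them back leaves the remainder $\eta_{T+1}r(w_{T+1})+(\eta_1-\eta_{T+1})r(w^\star)$, whose sign must be checked.

Our proof does the work of the first stage alone, namely one optimality condition, one subgradient inequality, and one quadratic identity, and then sums. The cross term and the shift never arise. Apart from the optimality condition, the proof has the same steps as the textbook proof of the special case $r=0$.

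The shorter argument loses nothing in the constants: for $A=0$, Eq. (4) can hold with equality for any step sizes. Take $n=1$, $r=0$, and $f(w)=G|w-D|$ with $w^\star=D=G\sum_{t\le T}\eta_t$. Then $w_t=G\sum_{s<t}\eta_s$ for $t\le T$, and both sides equal $G^2\sum_{t\le s\le T}\eta_t\eta_s$.

## 4. Regret Analysis via Half Steps

In the online setting, round $t$ has its own convex loss $f_t:\mathbb{R}^n\to\mathbb{R}$. The method uses $g_t^f\in\partial f_t(w_t)$ and $\eta_{t+\frac12}=\eta_t$. We allow any starting point $w_1$ and no longer require $r(0)=0$. Writing $\phi_t=f_t+r$, the regret against a fixed vector $w^\star$ is

$$R(T)=\sum_{t=1}^T\big(\phi_t(w_t)-\phi_t(w^\star)\big).$$

Eq. (3) lets us apply the summation argument of Zinkevich (2003) directly to $\phi_t$. The details for this section are in Appendix A.

**Theorem 6** *Suppose that $\|w_t-w^\star\|\le D$, $\|\partial f_t(w_t)\|\le G$, and $\|\partial r(w_t)\|\le G$ for all $t\le T$. If $\eta_t=a/\sqrt t$ with $a>0$, then*

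$$R(T)\le GD+\Big(\frac{D^2}{2a}+G^2a\Big)\sqrt T .$$

Duchi and Singer's bound has $2GD$ and $7G^2a$ in place of $GD$ and $G^2a$. Optimizing over $a$ gives the following.

**Corollary 7** *Under the conditions of Theorem 6, the steps $\eta_t=D/(G\sqrt{2t})$ give $R(T)\le GD+GD\sqrt{2T}$.*

Curvature yields logarithmic regret, as Hazan et al. (2006) showed for projected gradient descent. We call $h$ *$H$-strongly convex* on a set if, for all $w,u$ in the set and all $g\in\partial h(w)$,

$$h(w)-h(u)\le\langle g,w-u\rangle-\frac H2\|w-u\|^2. \tag{5}$$

Since our argument handles $f_t+r$ as a single function, it does not matter which summand supplies the curvature.

**Theorem 8** *Assume the three bounds of Theorem 6, and let each $\phi_t$ be $H$-strongly convex on the ball $\|w-w^\star\|\le D$, with $H>0$. If $\eta_t=1/(Ht)$, then*

$$R(T)\le GD+\frac{G^2}{2H}(1+\log T).$$

*If the subgradients of $f_1$ and $r$ at $w^\star$ are also bounded by $G$, the term $GD$ may be replaced by $4G^2/H$, so that $R(T)=O\big(\frac{G^2}{H}\log T\big)$ with an absolute constant.*

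## 5. Conclusions and Future Work

The extra work in the usual analysis of FOBOS comes from pairing each subgradient step with the proximal step that follows it. Paired with the proximal step that precedes it, it yields a subgradient of the whole objective at a single point. The batch theorem and both regret bounds then follow as they do without a regularizer.

The term $\eta_t^2\|g_t^r\|^2$, which we discarded, carries information about sparsity. For $r=\lambda\|\cdot\|_1$, the quantity $\|g_t^r\|^2$ is at least $\lambda^2k_t$, where $k_t$ counts the nonzero entries of $w_t$. When $w^\star$ is a minimizer, the inner product in Lemma 1 is nonnegative, so summing the lemma gives

$$\lambda^2\sum_{t=1}^T\eta_t^2k_t\le D^2+\sum_{t=1}^T\eta_t^2\|g_t^f\|^2 .$$

We leave open whether a refinement of this estimate can explain the gap in sparsity that Duchi and Singer observed between stochastic and deterministic runs.

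## Appendix A. Proofs of the Regret Bounds

Both theorems follow from one calculation. Let $x_t=w_t-w^\star$ and $P_t=\|w_{t+\frac12}-w^\star\|^2/(2\eta_t)$. Here $\eta_{t-\frac12}=\eta_{t-1}$, so expanding the two squares given by Eq. (3) yields

$$P_{t-1}\ge\frac{\|x_t\|^2}{2\eta_{t-1}}+\langle g_t^r,x_t\rangle\quad(t\ge2),\qquad P_t=\frac{\|x_t\|^2}{2\eta_t}-\langle g_t^f,x_t\rangle+\frac{\eta_t}{2}\|g_t^f\|^2\quad(t\ge1).$$

The first relation extends to $t=1$ if we pick any $g_1^r\in\partial r(w_1)$ and set $1/\eta_0=0$ and $P_0=\langle g_1^r,x_1\rangle$. Subtracting the second from the first,

$$\langle g_t^f+g_t^r,x_t\rangle\le P_{t-1}-P_t+\frac12\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)\|x_t\|^2+\frac{G^2\eta_t}{2}.$$

Now apply Eq. (5) to $\phi_t$, with $H=0$ if $\phi_t$ is only convex, and sum over $t$. Since $P_0\le G\|x_1\|$ and $P_T\ge0$,

$$R(T)\le G\|x_1\|+\frac12\sum_{t=1}^T\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}-H\Big)\|x_t\|^2+\frac{G^2}{2}\sum_{t=1}^T\eta_t. \tag{6}$$

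**Proof of Theorem 6** Take $H=0$ in Eq. (6). The first term is at most $GD$. The differences $1/\eta_t-1/\eta_{t-1}$ are nonnegative and add up to $\sqrt T/a$, so the second term is at most $D^2\sqrt T/(2a)$. Finally, $\sum_{t\le T}\eta_t\le2a\sqrt T$. ■

**Proof of Theorem 8** With $\eta_t=1/(Ht)$, the middle sum in Eq. (6) vanishes and $\sum_{t\le T}\eta_t\le(1+\log T)/H$. This proves the first claim. For the second, $\phi_1$ has subgradients $g$ at $w_1$ and $g^\star$ at $w^\star$, each of norm at most $2G$. Adding the two instances of Eq. (5) for this pair of points gives $H\|x_1\|^2\le\langle g-g^\star,x_1\rangle\le4G\|x_1\|$. Hence $G\|x_1\|\le4G^2/H$. ■

## References

H. Attouch, J. Peypouquet, and P. Redont. Backward-forward algorithms for structured monotone inclusions in Hilbert spaces. *Journal of Mathematical Analysis and Applications*, 457(2):1095–1117, 2018.

J. Y. Bello Cruz. On proximal subgradient splitting method for minimizing the sum of two nonsmooth convex functions. arXiv:1410.5477, 2014.

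D. Davis and W. Yin. A three-operator splitting scheme and its optimization applications. *Set-Valued and Variational Analysis*, 25:829–858, 2017.

J. Duchi and Y. Singer. Efficient online and batch learning using forward backward splitting. *Journal of Machine Learning Research*, 10:2899–2934, 2009.

J. Duchi, S. Shalev-Shwartz, Y. Singer, and A. Tewari. Composite objective mirror descent. In *Proceedings of the 23rd Conference on Learning Theory*, pages 14–26, 2010.

D. H. Gutman and J. F. Peña. Convergence rates of proximal gradient methods via the convex conjugate. arXiv:1801.02509, 2018.

E. Hazan, A. Kalai, S. Kale, and A. Agarwal. Logarithmic regret algorithms for online convex optimization. In *Proceedings of the 19th Conference on Learning Theory*, 2006.

P. L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM Journal on Numerical Analysis*, 16:964–979, 1979.

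H. B. McMahan. A unified view of regularized dual averaging and mirror descent with implicit updates. arXiv:1009.3240, 2010.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer Academic Publishers, 2004.

A. Saha, P. Jain, and A. Tewari. The interplay between stability and regret in online learning. arXiv:1211.6158, 2012.

A. Yurtsever, A. Gu, and S. Sra. Three operator splitting with subgradients, stochastic gradients, and adaptive learning rates. In *Advances in Neural Information Processing Systems 34*, 2021. arXiv:2110.03274.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of the 20th International Conference on Machine Learning*, 2003.
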